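\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\e}{\epsilon}
\newcommand{\g}{\gamma}
\newcommand{\s}{\sigma}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Heavy-Traffic Limits for a Two-Node\\ Fluid Tandem with Spectrally Positive L\'evy Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
This paper gives a short proof of the heavy-traffic limits of Koops, Boxma and Mandjes for the stationary workloads of two fluid queues in series. The input is a spectrally positive L\'evy process that has finite variance, or is compound Poisson with a job-size tail that is regularly varying of index in $(-2,-1)$, or is stable of index in $(1,2)$. Earlier proofs start from the explicit joint transform, which contains the inverse of the Laplace exponent. We use neither that transform nor that inverse. One integration by parts gives a linear balance equation, and each limit is read off from it by a single substitution. The argument is the same for all three types of input, and it treats both a single heavily loaded server and two. Along the way we correct the normalizing constants in two of the heavy-tailed statements.
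\end{abstract}

\section{Introduction}
This paper concerns two fluid queues in series. Work enters the upstream queue according to a L\'evy process without negative jumps, and is passed at rate $r_1$ to the downstream queue, which is drained at rate $r_2<r_1$. The object of interest is the joint law of the two stationary workloads when the system is close to saturation.

For a single queue, heavy-traffic limits go back to \cite{Kingman}. Input with infinite variance is treated in \cite{BC} and, for L\'evy processes, in \cite{KBZ}. When there are no negative jumps, the single-node limit follows in a line from the Pollaczek--Khinchine formula. Our aim is to make the tandem nearly as easy.

Exact transforms for L\'evy-driven fluid tandems were obtained in \cite{KWa} and \cite{DDR}; see also Chapter 12 of \cite{DM}. The heavy-traffic behavior was determined in \cite{KBM}, where two regimes are distinguished:
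\begin{itemize}
\item Regime I: the upstream load is fixed and the downstream load tends to one;
\item Regime II: both loads tend to one, with spare capacities in a fixed ratio.
\end{itemize}
That paper shows that the workloads become independent in Regime I, for input with finite variance and for two heavy-tailed classes. For finite variance it also computes the Regime II limit, in which dependence persists. These are its Props.\ 3.2, 4.3, 4.5 and 3.5. All our references to its statements are to the arXiv version.

The proofs in \cite{KBM} take as given the explicit joint transform, which involves the inverse $\psi$ of the Laplace exponent. Most of the work goes into expanding $\psi$: one lemma is needed for Regime I, another for Regime II, and a Tauberian lemma for inverse functions when tails are heavy. More recently, Thm.\ 3.2 of \cite{DKM} has treated tree networks in which every node is in heavy traffic, provided that the centered Laplace exponent is asymptotic to a constant times a power at zero. This includes Regime II for finite variance and for stable input. Its starting point is again the explicit transform.

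We work instead with the linear equation that the transform satisfies, and never solve it before the limit. The proof has three steps.
\begin{itemize}
\item A balance equation expresses the joint transform in terms of the transform of the downstream workload (Lemma \ref{lem:balance}).
\item In Regime I, we make the two arguments equal. This gives the law of the total workload, of which the upstream queue holds a negligible part (Prop.\ \ref{prop:I}).
\item In Regime II, we evaluate the equation at a point where the coefficient of the joint transform tends to zero. Since that transform is bounded by one, it drops out (Prop.\ \ref{prop:II}).
\end{itemize}
The last two steps use only a scaling condition on the input, Eqn.\ \eqref{eq:S}, which is quickly checked for each of the three classes. In particular we also obtain Regime II for compound Poisson input with job-size tail $x^{-\nu}L(x)$, where $1<\nu<2$ and $L$ is any slowly varying function. This case was left open in \cite{KBM}, and the theorem of \cite{DKM} covers it when $L$ has a positive finite limit.

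The ingredients have precedents. The martingale behind the balance equation is that of \cite{KWb}, and its use for tandems goes back to \cite{KWa}. Passing to the limit in a stationary equation is the method of \cite{BDM}, applied to asymptotic independence in \cite{DGX}. Zeros of a limiting kernel are used for a polling model in \cite{KSBK}. What we add is the observation that, for the fluid tandem, one substitution both proves convergence and identifies the limit. No tightness argument, uniqueness theorem or boundary value problem is needed.

Section \ref{sec:model} sets up the model and derives the balance equation. Section \ref{sec:general} proves the two limits. They are specialized to finite variance in Section \ref{sec:finvar} and to heavy tails in Section \ref{sec:heavy}, and Section \ref{sec:disc} concludes. Appendix \ref{app} records two textbook facts on transforms.

\section{L\'evy driven queues in series}
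\label{sec:model}
Throughout, the input $J$ is a L\'evy process without negative jumps, with $\E|J_1|<\infty$. Put
\[
X_t=J_t-t\,\E J_1,\qquad \kappa(s)=\log\E e^{-sX_1},\quad s\ge0.
\]
The function $\kappa$ is finite because there are no negative jumps. As $\E X_1=0$, it is non-negative and $\kappa(s)=o(s)$ as $s\downarrow0$.

\subsection{The fluid tandem}
Write $a_i=r_i-\E J_1$ for the spare capacity of server $i$, and assume $a_1>a_2>0$. The Laplace exponent of the net input to the first queue is
\[
\phi(s)=a_1s+\kappa(s).
\]
With $r>0$ and $\g>1$ fixed and $\e\downarrow0$, the two regimes are
\[
\text{Regime I: }\ a_1=r,\ a_2=\e;\qquad\qquad \text{Regime II: }\ a_1=\g\e,\ a_2=\e.
\]

We recall the usual construction of the stationary system. Extend $X$ to negative times, with stationary independent increments, and set
\[
W^{(i)}_t=\sup_{v\le t}\big(X_t-X_v-a_i(t-v)\big),\qquad i=1,2.
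\]
These processes are finite by the law of large numbers, they are jointly stationary, and $0\le W^{(1)}\le W^{(2)}$. The workloads are
\[
Q^{(1)}_t=W^{(1)}_t,\qquad Q^{(2)}_t=W^{(2)}_t-W^{(1)}_t,
\]
and we drop the index $t$ when only their law matters. Splitting the supremum at $v=0$ gives, for $t\ge0$,
\begin{equation}
\label{eq:refl}
W^{(i)}_t=W^{(i)}_0+X_t-a_it+L^{(i)}_t,\qquad L^{(i)}_t=\sup_{0\le v\le t}\big(a_iv-X_v-W^{(i)}_0\big)^+.
\end{equation}
The non-decreasing process $L^{(i)}$ starts at zero and grows only when $W^{(i)}=0$. It is continuous, since $-X$ has no upward jumps. Moreover $L^{(i)}_1\le a_i+\sup_{0\le v\le1}e^{-X_v}$, which is integrable by Doob's $L^2$ inequality.

To see that this is the tandem, subtract the two equations in \eqref{eq:refl}:
\[
Q^{(2)}_t=Q^{(2)}_0+\big(r_1t-L^{(1)}_t\big)-r_2t+L^{(2)}_t .
\]
The term in brackets is the output of the first server, and $L^{(2)}$ grows only when both queues are empty.

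\subsection{A balance equation for the transform}
Let $F(s_1,s_2)=\E e^{-s_1Q^{(1)}-s_2Q^{(2)}}$. The next lemma is all that we need to know about $F$. Its proof is the martingale argument of \cite{KWb}, written out in full.

\begin{lemma}[Balance equation]
\label{lem:balance}
For $s_1,s_2\ge0$,
\begin{equation}
\label{eq:balance}
\big(\phi(s_1)-(a_1-a_2)s_2\big)F(s_1,s_2)=a_2s_1+(a_1-a_2)(s_1-s_2)F(0,s_2).
\end{equation}
\end{lemma}

\begin{proof}
Put $K=\phi(s_1)-(a_1-a_2)s_2$ and $Z_t=\exp(-s_1Q^{(1)}_t-s_2Q^{(2)}_t)\in(0,1]$. By \eqref{eq:refl}, $Z_t=Z_0N_te^{A_t}$, where
\[
N_t=e^{-s_1X_t-\kappa(s_1)t},\qquad A_t=Kt-(s_1-s_2)L^{(1)}_t-s_2L^{(2)}_t .
\]
In the filtration generated by $(X_v)_{v\le t}$, the process $N$ is a martingale, and $A$ is adapted, continuous and of finite variation. Integration by parts shows that
\[
Z_t-Z_0-\int_0^tZ_v\,dA_v=\int_0^tZ_0e^{A_v}\,dN_v
\]
is a local martingale. On $[0,1]$ the left-hand side is bounded in absolute value by the integrable variable $1+|K|+|s_1-s_2|L^{(1)}_1+s_2L^{(2)}_1$, so it has mean zero. Since $Z$ is stationary, this says that $\E\int_0^1Z_v\,dA_v=0$.

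Now $Z=e^{-s_2Q^{(2)}}$ when $L^{(1)}$ grows, and $Z=1$ when $L^{(2)}$ grows. Hence
\begin{equation}
\label{eq:raw}
KF(s_1,s_2)=(s_1-s_2)G(s_2)+s_2\,\E L^{(2)}_1,\qquad G(s)=\E\int_0^1e^{-sQ^{(2)}_v}dL^{(1)}_v .
\end{equation}
Taking $s_1=s_2=s$, dividing by $s$ and letting $s\downarrow0$ gives $\E L^{(2)}_1=a_2$. Taking $s_1=0$ and $s_2>0$ then gives $G(s_2)=a_2+(a_1-a_2)F(0,s_2)$. Inserting both into \eqref{eq:raw} proves \eqref{eq:balance} for $s_2>0$, and the case $s_2=0$ follows by continuity.
\end{proof}

The choices $s_2=0$ and $s_2=s_1$ in \eqref{eq:balance} yield the Pollaczek--Khinchine formulas for the upstream and the total workload: for $s>0$,
\begin{equation}
\label{eq:PK}
F(s,0)=\frac{a_1s}{\phi(s)},\qquad F(s,s)=\frac{a_2s}{a_2s+\kappa(s)}.
\end{equation}

\section{General input}
\label{sec:general}
In this section we assume that there are constants $c>0$ and $\alpha\in(1,2]$, and a positive scaling function $\Delta=\Delta(\e)$ tending to zero as $\e\downarrow0$, such that
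\begin{equation}
\label{eq:S}
\lim_{\e\downarrow0}\frac{\kappa(s\Delta)}{\e\Delta}=cs^\alpha\qquad\text{for every }s\ge0.
\end{equation}
For example, finite variance $\s^2$ corresponds to $\Delta=\e$, $c=\s^2/2$ and $\alpha=2$.

\subsection*{Regime I}

\begin{proposition}
\label{prop:I}
Assume \eqref{eq:S}. In Regime I, for $s_1,s_2\ge0$,
\begin{equation}
\label{eq:I}
\lim_{\e\downarrow0}\E e^{-s_1Q^{(1)}-s_2\Delta Q^{(2)}}=\frac{rs_1}{\phi(s_1)}\cdot\frac{1}{1+cs_2^{\alpha-1}},
\end{equation}
where the first factor is read as $1$ if $s_1=0$.
\end{proposition}

\begin{proof}
For $s_2=0$ this is \eqref{eq:PK}. Let $s_2>0$ and $\theta=s_2\Delta$. The law of $Q^{(1)}$ does not depend on $\e$, so
\[
0\le F(0,\theta)-F(\theta,\theta)\le\E\big(1-e^{-\theta Q^{(1)}}\big)\to0.
\]
By \eqref{eq:PK} and \eqref{eq:S},
\[
F(\theta,\theta)=\frac{s_2}{s_2+\kappa(s_2\Delta)/(\e\Delta)}\to\frac{1}{1+cs_2^{\alpha-1}}.
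\]
Thus $F(0,\theta)$ has the same limit, which is the claim for $s_1=0$. For $s_1>0$, let $\e\downarrow0$ in the balance equation
\[
\big(\phi(s_1)-(r-\e)\theta\big)F(s_1,\theta)=\e s_1+(r-\e)(s_1-\theta)F(0,\theta).\qedhere
\]
\end{proof}

\subsection*{Regime II}
Let $p(s)=\g s+cs^\alpha$. Given $s_2\ge0$, let $u\ge0$ be the unique number with
\[
p(u)=(\g-1)s_2 .
\]
If $s_2>0$, then $0<u<s_2$, because $\g u\le(\g-1)s_2$.

\begin{proposition}
\label{prop:II}
Assume \eqref{eq:S}. In Regime II, for $s_1,s_2\ge0$,
\begin{equation}
\label{eq:II}
\lim_{\e\downarrow0}\E e^{-s_1\Delta Q^{(1)}-s_2\Delta Q^{(2)}}=\frac{s_2}{s_2-u}\cdot\frac{s_1-u}{p(s_1)-p(u)},
\end{equation}
where the first factor is read as $\g$ if $s_2=0$, and the second as $1/p'(u)$ if $s_1=u$.
\end{proposition}

\begin{proof}
Write $F_\e(s_1,s_2)=F(s_1\Delta,s_2\Delta)$ and $p_\e(s)=\g s+\kappa(s\Delta)/(\e\Delta)$, so that $p_\e(s)\to p(s)$ for each $s$. After division by $\e\Delta$, the balance equation reads
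\begin{equation}
\label{eq:scaled}
\big(p_\e(s_1)-p(u)\big)F_\e(s_1,s_2)=s_1+(\g-1)(s_1-s_2)F_\e(0,s_2).
\end{equation}
For $s_2=0$ this gives the claim at once, so let $s_2>0$.

Take $s_1=u$. Since $0\le F_\e\le1$, the left-hand side of \eqref{eq:scaled} tends to zero. Therefore
\[
(\g-1)F_\e(0,s_2)\to\frac{u}{s_2-u}.
\]
For arbitrary $s_1$, the right-hand side of \eqref{eq:scaled} thus tends to
\[
s_1+\frac{(s_1-s_2)u}{s_2-u}=\frac{s_2(s_1-u)}{s_2-u},
\]
which proves \eqref{eq:II} for $s_1\ne u$. The point $s_1=u$ follows because $F_\e$ is monotone in $s_1$ and the right-hand side of \eqref{eq:II} is continuous in $s_1$.
\end{proof}

\begin{remark}
The first factor in \eqref{eq:II} equals $(\g+cu^{\alpha-1})/(1+cu^{\alpha-1})$, and the second is the reciprocal of the average of $p'$ between $u$ and $s_1$. Hence the limit in \eqref{eq:II}, like that in \eqref{eq:I}, is continuous at the origin. By Thm.\ \ref{thm:cont}, both propositions give convergence in distribution, and in Regime I the limit has independent components.
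\end{remark}

\section{Input with finite variance}
\label{sec:finvar}
We now recover Props.\ 3.2 and 3.5 of \cite{KBM}, which include Brownian input. We leave aside zero variance, for which both queues are empty.

\begin{proposition}
\label{prop:finvar}
Let $J$ be spectrally positive with $\Var J_1=\s^2\in(0,\infty)$, and let $s_1,s_2\ge0$. In Regime I,
\[
\lim_{\e\downarrow0}\E e^{-s_1Q^{(1)}-s_2\e Q^{(2)}}=\frac{rs_1}{\phi(s_1)}\cdot\frac{1}{1+\frac12\s^2s_2},
\]
so that $\e Q^{(2)}$ is asymptotically exponential with rate $2/\s^2$ and asymptotically independent of $Q^{(1)}$. In Regime II,
\begin{equation}
\label{eq:finvar}
\lim_{\e\downarrow0}\E e^{-s_1\e Q^{(1)}-s_2\e Q^{(2)}}
=\frac{s_2(\g-2-\s^2s_1)-\g s_1+(s_2-s_1)\sqrt{\g^2+2\s^2(\g-1)s_2}}{(2+\s^2s_2)\big((\g-1)s_2-\g s_1-\frac12\s^2s_1^2\big)},
\end{equation}
extended by continuity where the denominator vanishes.
\end{proposition}

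\begin{proof}
For $0\le s\le1$ and real $x$ we have $0\le e^{-sx}-1+sx\le\frac12s^2x^2(1+e^{-x})$. The variable $X_1^2(1+e^{-X_1})$ is integrable, as $\s^2$ and $\kappa(2)$ are finite. Dominated convergence gives $\kappa(s)=\frac12\s^2s^2+o(s^2)$. So \eqref{eq:S} holds with $\Delta=\e$, $c=\s^2/2$ and $\alpha=2$, and Props.\ \ref{prop:I} and \ref{prop:II} apply.

It remains to write \eqref{eq:II} in the form \eqref{eq:finvar}; by continuity we may take $s_2>0$ and $s_1\ne u$. Let $R$ be the square root in \eqref{eq:finvar}. The quadratic equation for $u$ gives $\s^2u=R-\g$, so
\[
(s_2-u)(\g+\s^2s_2+R)=\frac{(\g+\s^2s_2)^2-R^2}{\s^2}=s_2(2+\s^2s_2).
\]
Consequently
\[
\frac{s_2(u-s_1)}{s_2-u}=(s_2-s_1)\,\frac{\g+\s^2s_2+R}{2+\s^2s_2}-s_2
=\frac{s_2(\g-2-\s^2s_1)-\g s_1+(s_2-s_1)R}{2+\s^2s_2}.
\]
Now divide by $p(u)-p(s_1)=(\g-1)s_2-\g s_1-\frac12\s^2s_1^2$.
\end{proof}

\section{Input with heavy tails}
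\label{sec:heavy}
For the two infinite-variance classes of \cite{KBM}, the only task is to find a function $\Delta$ that satisfies \eqref{eq:S}. Recall that $1/(1+s^{\alpha-1})$ is the transform of the Mittag-Leffler distribution with parameter $\alpha-1$.

\subsection{Compound Poisson input}
As in \cite{BC} and \cite{KBM}, the scaling function is defined as the root of an equation.

\begin{proposition}
\label{prop:CP}
Let $J$ be compound Poisson with rate $\lambda$ and non-negative job size $B$. Suppose that $\Pb(B>x)\sim x^{-\nu}L(x)$ as $x\to\infty$, with $1<\nu<2$ and $L$ slowly varying. For $0<\e<\lambda\E B$, the equation $\kappa(\Delta)=\e\Delta$ has a unique positive root. This root decreases to zero as $\e\downarrow0$, and satisfies
\begin{equation}
\label{eq:Delta}
-\lambda\Gamma(1-\nu)\Delta^{\nu-1}L(1/\Delta)\sim\e .
\end{equation}
For every positive function $\Delta\to0$ that satisfies \eqref{eq:Delta}, we have in Regime I
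\[
\lim_{\e\downarrow0}\E e^{-s_1Q^{(1)}-s_2\Delta Q^{(2)}}=\frac{rs_1}{\phi(s_1)}\cdot\frac1{1+s_2^{\nu-1}},\qquad s_1,s_2\ge0,
\]
and in Regime II the limit \eqref{eq:II} holds with $p(s)=\g s+s^\nu$.
\end{proposition}

\begin{proof}
Here $\kappa(s)=\lambda\E(e^{-sB}-1+sB)$, so
\[
\frac{\kappa(s)}{s}=\lambda\int_0^\infty(1-e^{-sx})\,\Pb(B>x)\,dx .
\]
This increases continuously and strictly from $0$ to $\lambda\E B$, so the root exists, is unique and decreases to zero. By Thm.\ \ref{thm:RV}, $\kappa(s)\sim-\lambda\Gamma(1-\nu)s^\nu L(1/s)$ as $s\downarrow0$. For $\Delta\to0$, Eqn.\ \eqref{eq:Delta} is therefore equivalent to $\kappa(\Delta)\sim\e\Delta$. It implies that, for $s>0$,
\[
\frac{\kappa(s\Delta)}{\e\Delta}\sim\frac{\kappa(s\Delta)}{\kappa(\Delta)}\to s^\nu .
\]
This is \eqref{eq:S} with $c=1$ and $\alpha=\nu$.
\end{proof}

\begin{remark}
In Prop.\ 4.3 of \cite{KBM}, $\Delta$ is defined by equating $\e$ to the left-hand side of \eqref{eq:Delta} multiplied by $(r-\e)^\nu/r^{\nu+1}$. This factor tends to $1/r$. With that choice \eqref{eq:S} holds with $c=r$, and Prop.\ \ref{prop:I} gives the downstream factor $1/(1+rs_2^{\nu-1})$. The limit stated there is thus correct for $r=1$, and for general $r$ once $r^{\nu+1}$ is replaced by $r^\nu$.

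Existence and uniqueness of an exact root of that equation depend on the version of $L$, which is determined only up to asymptotic equivalence. By the proof above, both hold for small $\e$ if one takes $L(1/s)=\kappa(s)/(-\lambda\Gamma(1-\nu)s^\nu)$.
\end{remark}

\subsection{Stable input}

\begin{proposition}
\label{prop:stable}
Let $J$ be a spectrally positive $\alpha$-stable L\'evy motion, possibly with drift, with $1<\alpha<2$, so that $\kappa(s)=Cs^\alpha$ for some $C>0$. Put $\beta=1/(\alpha-1)$. In Regime I,
\[
\lim_{\e\downarrow0}\E e^{-s_1(r/C)^\beta Q^{(1)}-s_2(\e/C)^\beta Q^{(2)}}=\frac1{1+s_1^{\alpha-1}}\cdot\frac1{1+s_2^{\alpha-1}},\qquad s_1,s_2\ge0.
\]
In Regime II the limit \eqref{eq:II} holds with $\Delta=(\e/C)^\beta$ and $p(s)=\g s+s^\alpha$.
\end{proposition}

\begin{proof}
With $\Delta=(\e/C)^\beta$ we have $\kappa(s\Delta)/(\e\Delta)=s^\alpha$, so \eqref{eq:S} holds with $c=1$. In Regime I, evaluate $rs/\phi(s)=1/(1+Cs^{\alpha-1}/r)$ at $s=s_1(r/C)^\beta$.
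\end{proof}

\begin{remark}
The Regime I limit is equivalent to the last display in the proof of Prop.\ 4.5 of \cite{KBM}. In the statement of that proposition, the factors $(C/r)^\beta$ and $(\e C)^\beta$ should read $(r/C)^\beta$ and $(\e/C)^\beta$.
\end{remark}

\section{Discussion and concluding remarks}
\label{sec:disc}
The explicit transform used in \cite{KBM} is what one obtains from \eqref{eq:balance} by inserting the exact zero $s_1=\psi((a_1-a_2)s_2)$ of the coefficient of $F(s_1,s_2)$, where $\psi=\phi^{-1}$. That zero moves with $\e$, and the expansions of $\psi$ serve to follow it. The proof above stops before this step. In Regime II the zero $u$ of the limiting coefficient is accurate enough, because the error is multiplied by a number in $[0,1]$. In Regime I no zero is needed at all.

This also explains why finite and infinite variance need no separate treatment. The proof of Prop.\ \ref{prop:II} uses only that $u$ exists and lies in $(0,s_2)$. A closed form for $u$ matters only for displaying the answer, as in \eqref{eq:finvar}.

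We have confined ourselves to two nodes and to input without negative jumps. The latter restriction is what makes $\kappa$ finite and the processes $L^{(i)}$ continuous. For tree networks, and for light traffic, we refer to \cite{DKM}.

\appendix
\section{Useful results on transforms}
\label{app}
The first result serves only to restate convergence of transforms as convergence in distribution. The second is used only in Prop.\ \ref{prop:CP}.

\begin{theorem}[Continuity theorem; see Chapter 5 of \cite{Kal}]
\label{thm:cont}
Suppose that the Laplace transforms of a sequence of probability measures on $[0,\infty)^d$ converge pointwise on $[0,\infty)^d$ to a function that is continuous at the origin. Then that function is the transform of a probability measure, to which the sequence converges weakly.
\end{theorem}

\begin{theorem}[Special case of Thm.\ 8.1.6 in \cite{BGT}]
\label{thm:RV}
Let $B\ge0$ satisfy $\Pb(B>x)\sim x^{-\nu}L(x)$ as $x\to\infty$, with $1<\nu<2$ and $L$ slowly varying. Then
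\[
\E e^{-sB}-1+s\,\E B\sim-\Gamma(1-\nu)\,s^\nu L(1/s)\qquad\text{as }s\downarrow0.
\]
\end{theorem}

\end{document}
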